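# A Short Proof of the Spectral Distance Bound for Graph Coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarsening replaces a large graph by a small one whose nodes are clusters of the original nodes. Jin, Loukas and JaJa measure the resulting change in the normalized Laplacian spectrum by a partial spectral distance. For a consistent coarsening to $n$ nodes, they bound this distance by $((n+2)\mathcal F+4\sqrt{\mathcal F})/(1-\mathcal F)$, where $\mathcal F<1$ is the $k$-means cost of the corresponding eigenvectors. We prove their theorem in a few lines, using only the min–max principle and the trace of a low-rank matrix. The proof gives the stronger bound $2\mathcal F$ with no restriction on $\mathcal F$, and the constant $2$ is optimal. We also show that the eigenvectors in the cost must be chosen with care, and give a valid choice that is available before clustering.

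## 1 INTRODUCTION

Many computations on large graphs become affordable once groups of nodes are merged. The smaller graph is useful only if it resembles the original, and Laplacian eigenvalues are a standard way to judge the resemblance. One would therefore like the objective of a coarsening algorithm to control the eigenvalue error.

The main theorem of Jin, Loukas and JaJa (2020, Theorem 5.2) is a guarantee of this kind. Their partial spectral distance compares the $n$ coarse eigenvalues with $n$ eigenvalues taken from the two ends of the original spectrum. Let $\mathcal F$ be the $k$-means cost of the partition on the corresponding eigenvectors. The theorem says that a consistent coarsening with $\mathcal F<1$ satisfies

$$
SD_{\rm part}(\mathcal G,\mathcal G_c)\le \frac{(n+2)\mathcal F+4\sqrt{\mathcal F}}{1-\mathcal F}. \tag{1}
$$

Their proof coarsens the eigenvectors, orthonormalizes them, and uses them as test vectors. Most of the work goes into controlling the errors made along the way. The orthonormalization produces the denominator in (1), and a cross term produces the square root.

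No test vectors are needed. Keep only the $r$ leading terms in the spectral decomposition of a positive semidefinite matrix, and coarsen the result. Dropping the other terms can only lower the coarse eigenvalues. What remains has rank at most $r$, so its $r$ leading eigenvalues add up to its trace. The trace lost in coarsening is the $k$-means cost of the retained eigenvectors, weighted by their eigenvalues. Applying this at each end of the spectrum proves the theorem.

This paper contains the following.

- A proof of (1) in the stronger form $SD_{\rm part}\le 2\mathcal F$ (Theorem 5.1). The entire argument is in Appendices A and B.
- A version whose eigenvectors are determined by the original graph alone, and which needs no consistency assumption if the cost is weighted by degree (Corollary 5.2).
- Two examples on three nodes. One shows that the constant $2$ is optimal. The other shows that the eigenvectors in (1) cannot be replaced by those of smallest clustering cost.

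The proof of (1) does not use the last two items.

## 2 RELATED WORK

Loukas and Vandergheynst (2018) and Loukas (2019) gave coarsening guarantees for the low end of the spectrum. Jin et al. (2020) treat both ends, passing between them with the signless Laplacian, and we borrow this device. Their proof also uses an incidence factorization, a variational formula for eigenvalue sums, the inverse square root of a Gram matrix, a bound on that matrix's smallest eigenvalue, and several norm inequalities. We need none of these. Moreover, the estimates listed in their last step give $4\sqrt{n\mathcal F}$ in place of $4\sqrt{\mathcal F}$, whereas our argument gives (1) as stated.

The closest earlier work concerns the Rayleigh–Ritz method. Argentati et al. (2008) and Knyazev and Argentati (2010) majorize eigenvalue errors by squared sines of principal angles. In graph language, Theorem 2.1 of the latter paper already implies the bound $2\mathcal F$, and so do two applications of its Theorem 2.4. Our contribution is therefore the short proof, and we claim no priority for the inequality. Their results control all partial sums of the errors, using principal angles together with Lidskii's theorem and singular value inequalities, or a generalized pinching inequality. The step of shifting to a positive semidefinite matrix and dropping the unwanted part of its spectrum appears in Knyazev and Argentati (2010, Section 4.3.3), where a multiplicative majorization argument follows it. We observe that for (1) it suffices to take a trace after this step.

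The relation between $k$-means costs and projections is standard; see Bach and Jordan (2003), and Choi and Wang (2026) for a recent use with Markov chains. Chen et al. (2023) relate the error in the $n$ largest eigenvalues of a similarity matrix to a kernel $k$-means cost through a trace identity. That cost involves the whole matrix rather than selected eigenvectors. The degree-weighted coarsening matrix in Appendix C can also be found in their paper.

## 3 PRELIMINARIES

Throughout, $\mathcal G$ is a graph on $N$ nodes with a symmetric nonnegative weight matrix $W$. Self-loops are allowed. The degrees $d(i)=\sum_jW(i,j)$ are positive and form the diagonal matrix $D$. The normalized Laplacian $\mathcal L=I-D^{-1/2}WD^{-1/2}$ has eigenvalues $\lambda(1)\le\dots\le\lambda(N)$ and orthonormal eigenvectors $u_1,\dots,u_N$.

We write $A\preceq B$ when $B-A$ is positive semidefinite. We have $0\preceq\mathcal L\preceq 2I$, because the quadratic forms of $\mathcal L$ and $2I-\mathcal L$ at $D^{1/2}z$ equal $\frac12\sum_{i,j}W(i,j)(z_i\mp z_j)^2$.

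Besides the spectral theorem, we use only the Courant–Fischer min–max principle (Horn and Johnson, 2013, Section 4.2). It says that the $i$-th largest eigenvalue of a real symmetric matrix $A$ is

$$
\max_{\dim E=i}\ \min_{y\in E,\ \|y\|=1}y^\top Ay. \tag{2}
$$

### 3.1 Graph Coarsening

Let $\mathcal P=\{\mathcal S_1,\dots,\mathcal S_n\}$ be a partition of the nodes into nonempty sets, and let row $p$ of $P\in\{0,1\}^{n\times N}$ be the indicator of $\mathcal S_p$. The coarse graph $\mathcal G_c$ has weight matrix $PWP^\top$. Its normalized Laplacian $\mathcal L_c$ has eigenvalues $\lambda_c(1)\le\dots\le\lambda_c(n)$.

Dividing row $p$ of $P$ by $\sqrt{|\mathcal S_p|}$ gives a matrix $C$ with $CC^\top=I_n$. The coarsening is *consistent* if

$$
\mathcal L_c=C\mathcal LC^\top .
$$

Jin et al. make this assumption immediately before stating their theorem.

### 3.2 Clustering Cost

For a matrix $U$ with $N$ rows, the $k$-means cost $\mathcal F(U,\mathcal P)$ is the sum of the squared distances from the rows to their cluster means. The orthogonal projection $C^\top C$ replaces each entry of a vector by its cluster mean. Hence, if the columns $u$ of $U$ are unit vectors,

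$$
\mathcal F(U,\mathcal P)=\sum_u\|u-C^\top Cu\|^2=\sum_u\big(1-\|Cu\|^2\big). \tag{3}
$$

## 4 SPECTRAL DISTANCE

We first state the one matrix inequality we need, and then recall the distance to which it will be applied.

### 4.1 The Coarse Spectrum

**Proposition 4.1.** *Let $M\in\mathbb R^{N\times N}$ be positive semidefinite, with eigenvalues $\mu_1\ge\dots\ge\mu_N$ and orthonormal eigenvectors $x_1,\dots,x_N$. Let $Q\in\mathbb R^{n\times N}$ satisfy $QQ^\top=I_n$, and let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $QMQ^\top$. Then for $0\le r\le n$,*

$$
\sum_{i\le r}|\mu_i-\nu_i|\le\sum_{i\le r}\mu_i\big(1-\|Qx_i\|^2\big).
$$

*Proof.* Given in Appendix A.

When $Q=C$, the right side is the cost (3) with each eigenvector weighted by its eigenvalue.

### 4.2 Partial Spectral Distance

A *split* $r\in\{0,\dots,n\}$ matches the first $r$ coarse eigenvalues with the bottom of the original spectrum, and the others with the top. Its total error is

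$$
\Delta_r=\sum_{i=1}^{r}|\lambda(i)-\lambda_c(i)|+\sum_{i=r+1}^{n}|\lambda(i+N-n)-\lambda_c(i)|.
$$

The corresponding eigenvectors and their cost are

$$
U_r=[u_1,\dots,u_r,\ u_{N-n+r+1},\dots,u_N],\qquad \mathcal F_r=\mathcal F(U_r,\mathcal P).
$$

**Definition 4.2** (Jin et al., 2020, Definition 4.5). *Let $k$ be the number of eigenvalues of $\mathcal L_c$ smaller than $1$. The partial spectral distance is $SD_{\rm part}(\mathcal G,\mathcal G_c)=\Delta_k$.*

## 5 ALGORITHMS

We treat the algorithm of Jin et al. and then a variant of it. Neither analysis assumes that $k$-means finds an optimal partition.

### 5.1 Spectral Graph Coarsening

Algorithm 2 of Jin et al. clusters the rows of $U_r$ for each split with $\lambda(r)\le1\le\lambda(N-n+r+1)$. It returns the partition $\mathcal P^*$ of least cost.

**Analysis.** Their theorem writes the cost as $\mathcal F(U,\mathcal P^*)$, without a split index. Their Appendix D specifies that $U$ holds the eigenvectors of the $k$ smallest and $n-k$ largest eigenvalues, with $k$ as in Definition 4.2. Thus $\mathcal F=\mathcal F_k$ in (1). If $\mathcal F$ is instead read as the least cost over all the splits tried, then (1) is false, as Section 6.2 shows.

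**Theorem 5.1.** *Every consistent coarsening satisfies $\Delta_r\le2\mathcal F_r$ for every split $r$. In particular, with $\mathcal F=\mathcal F_k$,*

$$
SD_{\rm part}(\mathcal G,\mathcal G_c)\le2\mathcal F,
$$

*and (1) holds whenever $\mathcal F<1$.*

*Proof.* Given in Appendix B.

Taking $\mathcal P=\mathcal P^*$ gives the theorem of Jin et al. The stronger bound is linear in the cost and has no factor depending on $n$.

### 5.2 Coarsening with a Fixed Split

The index $k$ is known only after the partition has been found. It can be replaced by

$$
r^*=\#\{i\le n:\ \lambda(i)+\lambda(i+N-n)<2\},
$$

which depends only on $\mathcal G$ and $n$. The variant computes $r^*$ and clusters the rows of $U_{r^*}$.

**Analysis.** To cover inconsistent coarsenings as well, let $g_i$ be row $i$ of $D^{-1/2}U_r$, and let $\bar g_p$ be the degree-weighted mean of these rows over $\mathcal S_p$. The degree-weighted $k$-means cost is

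$$
\mathcal F^{d}_r=\sum_{p=1}^n\sum_{i\in\mathcal S_p}d(i)\,\|g_i-\bar g_p\|^2 .
$$

**Corollary 5.2.** *Every consistent coarsening satisfies $SD_{\rm part}\le2\mathcal F_{r^*}$. Every coarsening, consistent or not, satisfies $SD_{\rm part}\le2\mathcal F^{d}_{r^*}$.*

*Proof.* Given in Appendix C.

For this variant, the objective being minimized is itself the quantity that bounds the spectral distance.

**Time complexity.** Given the $n$ smallest and $n$ largest eigenpairs, finding $r^*$ takes $O(n)$ time. One run of $k$-means then replaces one run per split.

## 6 EXAMPLES

Both examples have $N=3$ and $n=2$. Let $x,y$ be an orthonormal basis of the plane orthogonal to the all-ones vector $\mathbf 1$. For $0<a<b$, put

$$
W=\tfrac13\mathbf 1\mathbf 1^\top+(1-a)xx^\top+(1-b)yy^\top .
$$

The choices below make all entries of $W$ positive. All degrees equal $1$, so the coarse degrees are $|\mathcal S_p|$ and every coarsening is consistent. The Laplacian $\mathcal L=axx^\top+byy^\top$ has eigenvalues $0,a,b$.

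Consider the partition that separates node $j$ from the other two. The row space of $C$ has the orthonormal basis $\mathbf 1/\sqrt3$ and $z=(3e_j-\mathbf 1)/\sqrt6$. With $s_j=(z^\top x)^2=\frac32x(j)^2$, we obtain

$$
\lambda_c(1)=0,\qquad \lambda_c(2)=as_j+b(1-s_j),\qquad \mathcal F_1=s_j,\qquad\mathcal F_2=1-s_j. \tag{4}
$$

### 6.1 Optimality of the Constant

Take $x=(1,1,-2)/\sqrt6$, $y=(1,-1,0)/\sqrt2$, $a=t$ and $b=2-t$, with $0<t<1$. Then $W=\frac t3\mathbf 1\mathbf 1^\top+(1-t)R$, where $R$ is the permutation matrix exchanging nodes $1$ and $2$.

For $j=1$, (4) gives $\mathcal F_1=1/4$ and $\lambda_c(2)=(3-t)/2>1$. Hence $k=1$ and

$$
SD_{\rm part}=\frac{1-t}{2}=2(1-t)\,\mathcal F_k .
$$

Letting $t\to0$ shows that the constant in Theorem 5.1 cannot be lowered.

### 6.2 Dependence on the Split

Take $x=(11,-10,-1)/\sqrt{222}$, $a=1/2$ and $b=1$. Every weight is at least $\frac13-\frac{55}{222}>0$, and $(s_1,s_2,s_3)=(121,100,1)/148$.

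The algorithm of Section 5.1 excludes $r=0$, since $\lambda(2)<1$, and admits $r=1$. By (4), the least cost over $r\in\{1,2\}$ and all partitions is $1/148$, attained only at $r=1$, $j=3$. This partition has $\lambda_c(2)=295/296$, so $k=2$ and

$$
SD_{\rm part}=\frac{147}{296}>0.49 .
$$

Substituting $1/148$ for $\mathcal F$ in (1) would give $(4+4\sqrt{148})/147<0.39$. So $\mathcal F_k$ cannot be replaced by the least cost found by the algorithm.

On the same graph, the variant of Section 5.2 has $r^*=2$. Its optimal partition is $j=1$, with $SD_{\rm part}=27/296$.

## 7 CONCLUSION

The spectral distance bound of Jin, Loukas and JaJa follows from truncating a spectral decomposition and taking a trace, once at each end of the spectrum. The argument needs no orthonormalization, principal angles or majorization. It gives the optimal constant and places no restriction on the clustering cost.

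# Supplementary Material

## A Proof of Proposition 4.1

We have $QMQ^\top=\sum_{i\le N}\mu_i(Qx_i)(Qx_i)^\top$, and every term is positive semidefinite. Let

$$
T=\sum_{i\le r}\mu_i\,(Qx_i)(Qx_i)^\top ,
$$

with eigenvalues $\tau_1\ge\dots\ge\tau_n\ge0$. By (2), $\tau_i\le\nu_i$ because $T\preceq QMQ^\top$, and $\nu_i\le\mu_i$ because $Q^\top$ is an isometry. Since $T$ has rank at most $r$, its first $r$ eigenvalues sum to its trace. Therefore

$$
\sum_{i\le r}|\mu_i-\nu_i|\ \le\ \sum_{i\le r}(\mu_i-\tau_i)\ =\ \sum_{i\le r}\mu_i-\operatorname{tr}T\ =\ \sum_{i\le r}\mu_i\big(1-\|Qx_i\|^2\big).\qquad\square
$$

## B Proof of Theorem 5.1

By consistency, $C\mathcal LC^\top=\mathcal L_c$ and $C(2I-\mathcal L)C^\top=2I-\mathcal L_c$. Apply Proposition 4.1 with $Q=C$ to the $r$ largest eigenvalues of $2I-\mathcal L$, and to the $n-r$ largest eigenvalues of $\mathcal L$. Both matrices have spectrum in $[0,2]$, so

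$$
\begin{aligned}
\sum_{i=1}^{r}|\lambda(i)-\lambda_c(i)|&\le2\sum_{i=1}^{r}\big(1-\|Cu_i\|^2\big),\\
\sum_{i=r+1}^{n}|\lambda(i+N-n)-\lambda_c(i)|&\le2\sum_{i=r+1}^{n}\big(1-\|Cu_{i+N-n}\|^2\big).
\end{aligned}
$$

Adding these and using (3) gives $\Delta_r\le2\mathcal F_r$. The case $r=k$ is $SD_{\rm part}\le2\mathcal F$. When $0\le\mathcal F<1$, the right side of (1) is at least $2\mathcal F$, so (1) follows. $\square$

## C Proof of Corollary 5.2

We first show that $\Delta_k\le\Delta_{r^*}$ for every partition. The midpoints $m_i=\frac12\big(\lambda(i)+\lambda(i+N-n)\big)$ are nondecreasing, so $m_i<1$ exactly when $i\le r^*$. The $i$-th terms of $\Delta_k$ and $\Delta_{r^*}$ can differ in only two cases.

- If $r^*<i\le k$, then $\lambda_c(i)<1\le m_i$. So $\lambda_c(i)$ is at least as close to $\lambda(i)$ as to $\lambda(i+N-n)$.
- If $k<i\le r^*$, then $m_i<1\le\lambda_c(i)$. So $\lambda_c(i)$ is at least as close to $\lambda(i+N-n)$ as to $\lambda(i)$.

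In both cases $\Delta_k$ uses the closer value. Thus $SD_{\rm part}\le\Delta_{r^*}$, and Theorem 5.1 gives the first claim.

For the second claim, let $D_c=PDP^\top$ be the coarse degree matrix and put $Q=D_c^{-1/2}PD^{1/2}$. For every partition,

$$
QQ^\top=I_n,\qquad Q\mathcal LQ^\top=I_n-D_c^{-1/2}PWP^\top D_c^{-1/2}=\mathcal L_c .
$$

The two inequalities of Appendix B therefore hold with $Q$ in place of $C$, and give $\Delta_r\le2\big(\|U_r\|_F^2-\|QU_r\|_F^2\big)$. Row $i$ of $U_r$ is $\sqrt{d(i)}\,g_i$, and row $p$ of $QU_r$ is $\sqrt{D_c(p,p)}\,\bar g_p$. Hence

$$
\|U_r\|_F^2-\|QU_r\|_F^2=\sum_{p=1}^n\sum_{i\in\mathcal S_p}d(i)\big(\|g_i\|^2-\|\bar g_p\|^2\big)=\mathcal F_r^{d}.
$$

Taking $r=r^*$ gives $SD_{\rm part}\le\Delta_{r^*}\le2\mathcal F^d_{r^*}$. $\square$
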